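# Pieces Cannot Replace Variables: Nearly Linear Lower Bounds for Monotropic Models and Extended Formulations in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $\varepsilon>0$ there is a fixed $d$ with the following property. For all large $k$, some convex piecewise linear function of $d$ variables with at most $k$ pieces is not within $1/k$, on the cube $[-1,1]^d$, of the optimal value of any monotropic program with fewer than $k^{1-\varepsilon}$ variables and an affinely parametrized right side. The costs in the program may be arbitrary convex functions, with any number of pieces. The same construction gives polytopes of fixed dimension with at most $k$ vertices and extension complexity at least $k^{1-\varepsilon}$. In dimension 14 the bound is $k^{3/5}$ up to logarithmic factors, which disproves a square-root conjecture of Kwan, Sauermann and Zhao. The construction is probabilistic, and $d$ grows exponentially with $1/\varepsilon$.

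**Key words:** Extended Formulations, Lower Bounds, Monotropic Programming, Nonnegative Rank, Piecewise Quadratic Programming, Random Sampling.

**Abbreviated title:** Pieces cannot replace variables

## 1. Introduction

In their experiments on monotropic piecewise quadratic programming, Rockafellar and Sun [12] found that additional pieces cost little in comparison with additional variables. This suggests a way to treat a convex function that is not separable: look for a separable model with few variables, and let the pieces of the one-dimensional costs carry the complexity. We show that there are functions of a fixed number of arguments for which almost nothing can be gained in this way.

By a *monotropic model with $n$ variables* we mean a family of problems

$$
(\mathrm{MP}_y)\quad\begin{cases}\text{minimize} & F(x)=\sum_{l=1}^n f_l(x_l)\\ \text{subject to} & Ax=b+By,\end{cases}
$$

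where $y\in R^d$ is a parameter and each $f_l:R\to(-\infty,+\infty]$ is convex. Bounds on the variables are included in the $f_l$, and the number of equations is unrestricted. The infimum in $(\mathrm{MP}_y)$ is denoted by $\varphi(y)$. Piecewise quadratic programs as in [12] have this form. So do linear and convex quadratic programs, once slacks are added and the objective is diagonalized.

A function

$$g(y)=\max_{1\le i\le k}\,q_i\cdot y$$

has an obvious model with $k+1$ variables: minimize $x_0$ subject to $x_0-x_i=q_i\cdot y$ and $x_i\ge0$. The question is how far this number can be reduced when $d$ is fixed and $k$ is large.

For linear programs this is a question about extension complexity. The *extension complexity* of a polytope is the least number of inequalities in a linear system of which the polytope is an affine image. By Yannakakis [17], it is governed by *nonnegative rank*, the least number of nonnegative rank-one matrices with a given sum.

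In fixed dimension, the best published lower bound that we know for polytopes with $k$ vertices is $\Omega(\sqrt k)$, obtained by counting parameters [2][9]. Shitov [16] proved the upper bound $O(k^{2/3})$ for polygons. Kwan, Sauermann and Zhao [6] proved that $\sqrt k$ is the true order for two models of random polytopes. They put forward, with some reservation, the conjecture that $O(\sqrt k)$ holds for all polytopes of any fixed dimension. Answering a question of Hrubeš [4], they also constructed examples with extension complexity $k^{1-o(1)}$, but the dimension of these examples grows with $k$.

Throughout the paper, $p\ge1$ is an integer and $r\ge2$ is an even integer with $r\ge p/2$. We put

$$d=\binom{p+1+r}{r},\qquad \alpha=\frac p{p+2}.$$

All unspecified constants depend only on $p$ and $r$.

**Theorem (1.1).** There is $c>0$ such that, for every sufficiently large $k$, there exist $q_1,\dots,q_k\in[0,1]^d$ with the following property. If a monotropic model with $n$ variables satisfies

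$$\Big|\varphi(y)-\max_i q_i\cdot y\Big|\le c\,k^{-2r/(p+2)}\quad\text{for all }y\in[-1,1]^d,$$

then $n\ge c\,k^{\alpha}/(\log k)^{3\alpha+1}$.

**Theorem (1.2).** There is $c>0$ such that, for every sufficiently large $k$, there exist

(a) a nonnegative $k\times k$ matrix of rank at most $d$ whose nonnegative rank is at least $c\,(k/\log^3k)^\alpha$;

(b) a polytope of dimension at most $d-1$, with at most $k$ vertices, whose extension complexity is at least $c\,(k/\log^3k)^\alpha$.

The entries in (a) and the vertex coordinates in (b) can be taken to be integers bounded by a polynomial in $k$.

The choice $(p,r)=(3,2)$ gives $d=15$ and $\alpha=3/5$. Taking pyramids, we see that the conjecture of [6] fails in every dimension from 14 on. The choice $(4,2)$ gives $d=21$ and $\alpha=2/3$.

The choice $p=2r$ gives $\alpha=r/(r+1)$ and $d\le2^{3r+1}$, and the tolerance in Theorem (1.1) then exceeds $1/k$ for large $k$. Thus exponents arbitrarily close to the trivial value 1 occur in fixed dimension.

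Several ingredients of the proof are known. Testing a nonnegative factorization against a weight matrix is the hyperplane separation method [13], which is closely related to Razborov's corruption argument [10]. Fourier estimates for integer point–line matrices appear in the work of Hatami, Hosseini and Lovett [3]. Describing a set by a short list is the idea behind containers [1][5][15] and sample compression [7]. The decisive step here is to combine these ideas in a one-sided sampling estimate with error $O(\log^3k/k)$. Two-sided estimates for sampled matrices, such as those of [14], have errors of order at least $k^{-1/2}$.

Section 2 sets up the framework of the lower bound, and Section 3 implements it. Section 4 deals with the pieces of the cost functions. Section 5 completes the proofs.

## 2. Framework of a Lower Bound

We consider matrices indexed by $I\times J$, where $I$ and $J$ are finite sets. For $S\subset I$ and $T\subset J$ write $\mu(S)=|S|/|I|$ and $\mu(T)=|T|/|J|$. The average of the entries of a matrix $W$ is denoted by $\langle W\rangle$. Products such as $WH$ are taken entrywise.

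**Definition (2.1).** A matrix $W$ has *bias at most* $\beta>0$ if

$$\frac1{|I||J|}\sum_{i\in S,\,j\in T}W_{ij}\le\beta\,(\mu(S)+\mu(T))\quad\text{for all }S\subset I,\ T\subset J.$$

Only an upper bound is required. Both sides are affine in each entry of the indicator vectors of $S$ and $T$. Hence the inequality remains true when these vectors are replaced by vectors with entries in $[0,1]$, and $\mu$ by their averages.

**Definition (2.2).** A *term* is a matrix $(u_iw_j)$ with $u\ge0$ and $w\ge0$. Its *width* is $\mu(\operatorname{supp}u)+\mu(\operatorname{supp}w)$. For a nonnegative matrix $H$, let $\operatorname{wd}(H)$ be the infimum of the total width of a finite family of terms whose sum is $H$.

The function $\operatorname{wd}$ is subadditive and is unchanged by multiplication with a positive number. It is at most twice the nonnegative rank.

**Proposition (2.3).** Suppose that $W$ has bias at most $\beta$, that $H\ge0$, and that $H_{ij}\le\gamma$ whenever $W_{ij}\ne0$, where $\gamma>0$. Then

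$$\langle WH\rangle\le8\beta\gamma\operatorname{wd}(H).$$

**Proof.** Every term in a decomposition of $H$ is entrywise at most $H$. It therefore suffices to show that a term $(u_iw_j)\le H$ contributes at most $8\beta\gamma$ times its width.

For integers $a,b$ put

$$S_a=\{i\mid 2^{a-1}<u_i\le2^a\},\qquad T_b=\{j\mid2^{b-1}<w_j\le2^b\}.$$

If $2^{a+b}\ge4\gamma$, then $H>\gamma$ on $S_a\times T_b$, so $W$ vanishes there. Any other block contributes at most $2^{a+b}\beta(\mu(S_a)+\mu(T_b))$. For fixed $a$, the numbers $2^{a+b}$ that are less than $4\gamma$ have sum less than $8\gamma$, and the same holds for fixed $b$. Summing over the blocks gives the claim. (Q.E.D.)

The lower bound is obtained in three steps.

**Step 0.** On a large integer grid, find a matrix $V$ of small bias and a nonnegative matrix $M$ of fixed rank with $\langle VM\rangle$ large.

**Step 1.** Keep only $k$ random rows and $k$ random columns. Show that a slightly lowered version of $V$ still has small bias.

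**Step 2.** Show that a monotropic model with $n$ variables forces $\operatorname{wd}(M)=O(n\log k)$.

Step 0 alone gives a bound below the square root of the size of the grid. The gain comes from Step 1, which discards most of the grid and keeps the bound.

## 3. Implementation

### 3.1 Initialization on a Grid

Let $Q$ be a positive integer, write $[Q]=\{1,\dots,Q\}$, and put

$$L=(2r+1)Q,\qquad N=(p+2r+2)Q^2.$$

The row and column sets are

$$I_0=[Q]^p\times[Q^2],\qquad J_0=[Q]^p\times\{h\in\mathbb Z\mid Q^2-N<h\le Q^2\}.$$

For $i=(\xi,s)\in I_0$ and $j=(a,h)\in J_0$ define

$$z_{ij}=s-a\cdot\xi-h,\qquad M_{ij}=z_{ij}^{\,r}+Q^r.$$

Since $r$ is even, $M$ is positive.

Given $i$, $a$ and an integer $t$ with $0\le t<L$, the number $h=s-a\cdot\xi-t$ lies in the allowed range. Consequently,

$$\text{for each } i \text{ and each integer } t\in[0,L),\ \text{a fraction } 1/N \text{ of the columns has } z_{ij}=t.\tag{1}$$

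Define $\psi:\mathbb Z\to R$ by the polynomial identity

$$\sum_t\psi(t)\,\omega^t=(2Q)^{-r}(\omega^Q-1)^r(1+\omega+\cdots+\omega^{Q-1})^{r+1}.$$

This polynomial has degree less than $L$. The coefficients of its last factor lie in $[0,Q^r]$, so $|\psi|\le1$. Their sum is $Q^{r+1}$, and the $r$-th difference of $t^r$ with step $Q$ is $r!\,Q^r$. Therefore

$$\sum_t\psi(t)=0,\qquad\sum_t\psi(t)\,t^r=2^{-r}r!\,Q^{r+1}.\tag{2}$$

Put $V_{ij}=\psi(z_{ij})$. Let $\chi_{ij}=1$ if $0\le z_{ij}<L$, and $\chi_{ij}=0$ otherwise. Then $|V|\le\chi$.

We write $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and use the large sieve inequality [8] in the following form. If $\theta_1,\dots,\theta_m$ have mutual distances at least $\delta$ modulo 1, then the matrix $(e(a\theta_\nu))$, $a\in[Q]$, $\nu\in[m]$, has squared operator norm at most $Q+1/\delta$.

**Proposition (3.1.1).** The matrix $V$ has bias $O(Q^{-1-p/2})$.

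**Proof.** Let $0<|\theta|\le1/2$ and $\tau=Q|\theta|$. Consider the $Q\times Q$ matrix $E_\theta=(e(-\theta a\xi))$. Divide the values of $\xi$ into at most $1+2\tau$ intervals, each containing at most $1/|\theta|$ integers. Within an interval the numbers $\theta\xi$ have mutual distances at least $|\theta|$ modulo 1. Hence

$$\|E_\theta\|^2\le(1+2\tau)\,Q\,(1+1/\tau)\le6Q\max(\tau,1/\tau).$$

Let $\Psi(\theta)=\sum_t\psi(t)e(-t\theta)$. The product formula for $\psi$ gives

$$|\Psi(\theta)|\le Q\min(1,\pi\tau)^r\min\Big(1,\frac1{2\tau}\Big)^{r+1}\le\pi^rQ\min(\tau,1/\tau)^r.$$

Because $r\ge p/2$, it follows that

$$|\Psi(\theta)|\,\|E_\theta\|^p\le\pi^r6^{p/2}\,Q^{1+p/2}.\tag{3}$$

For $S\subset I_0$ and $T\subset J_0$ put

$$U_\xi(\theta)=\sum_{s:(\xi,s)\in S}e(s\theta),\qquad U'_a(\theta)=\sum_{h:(a,h)\in T}e(-h\theta).$$

By Fourier inversion,

$$\sum_{i\in S,\,j\in T}V_{ij}=\int_{-1/2}^{1/2}\Psi(\theta)\sum_{\xi,a\in[Q]^p}e(-\theta\,a\cdot\xi)\,U_\xi(\theta)\,U'_a(\theta)\,d\theta.$$

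The matrix in the inner sum is the $p$-th Kronecker power of $E_\theta$. By (3), the Cauchy–Schwarz inequality and Parseval's identity, the integral is $O(Q^{1+p/2}\sqrt{|S||T|})$. Since $|I_0|,|J_0|\ge Q^{p+2}$, division by $|I_0||J_0|$ gives $O(Q^{-1-p/2}\sqrt{\mu(S)\mu(T)})$. Finally $\sqrt{\mu(S)\mu(T)}\le\mu(S)+\mu(T)$. (Q.E.D.)

### 3.2 Algorithm for Finding a Short Description

In this subsection and in Proposition (3.3.1), $V$ and $\chi$ are arbitrary matrices on $I\times J$ with $|V|\le\chi\le1$. Fix $\eta\in(0,1]$ and a positive integer $k$, and put

$$\Lambda=\log(11\,k\,|I|\,|J|).$$

For a set of columns $T$ define

$$G(i)=\frac1{|J|}\sum_{j\in T}V_{ij},\qquad X(i)=\frac1{|J|}\sum_{j\in T}\chi_{ij}.$$

For a finite list $\ell$ of columns, with repetitions allowed, define

$$C(\ell)=\Big\{i\in I\ \Big|\ \sum_{j\in\ell}\Big(V_{ij}-\frac\eta2\chi_{ij}\Big)\ge\frac{16\Lambda}\eta\Big\}.$$

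The set $C(\ell)$ depends on the list alone. Given $T$ and $\tau>0$, the following algorithm finds a list such that

$$|\ell|\le\frac{64\Lambda\,\mu(T)}{\eta\tau},\qquad\{i\mid G(i)-\eta X(i)\ge\tau\}\subset C(\ell)\subset\{i\mid G(i)>\tau/4\}.\tag{4}$$

**Algorithm (3.2.1).**

**Step 0.** Set $m=32\Lambda/(\eta\tau)$.

**Step 1.** Independently for each $j\in T$, put into $\ell$ a Poisson number of copies of $j$, with mean $m/|J|$.

**Step 2.** If (4) holds, stop. Otherwise discard $\ell$ and go to Step 1.

**Justification of the algorithm.** We show that each pass succeeds with probability at least $1/4$.

The expected length of the list is $m\mu(T)$. By Markov's inequality, the length bound fails with probability at most $1/2$.

Fix a row $i$. Put $\zeta_j=V_{ij}-\eta\chi_{ij}/2$, $Z=\sum_{j\in\ell}\zeta_j$ and $\lambda=\eta/8$. Then $\zeta_j^2\le4\chi_{ij}$ and $|\lambda\zeta_j|\le1$. Using $e^t-1\le t+t^2$ for $|t|\le1$, we obtain

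$$\log \mathrm E\,e^{\pm\lambda Z}=\frac m{|J|}\sum_{j\in T}(e^{\pm\lambda\zeta_j}-1)\le m\lambda\Big[\pm\Big(G(i)-\frac\eta2X(i)\Big)+\frac\eta2X(i)\Big].$$

The right side equals $m\lambda G(i)$ for the upper sign and $-m\lambda(G(i)-\eta X(i))$ for the lower sign.

Now $i\in C(\ell)$ means $Z\ge m\tau/2$, and $m\lambda\tau=4\Lambda$. Markov's inequality gives two estimates:

- If $G(i)\le\tau/4$, then $i\in C(\ell)$ has probability at most $e^{-m\lambda\tau/4}=e^{-\Lambda}$.
- If $G(i)-\eta X(i)\ge\tau$, then $i\notin C(\ell)$ has probability at most $e^{-m\lambda\tau/2}\le e^{-\Lambda}$.

The two cases exclude each other. Thus the inclusions in (4) fail with probability at most $|I|e^{-\Lambda}<1/4$. (Q.E.D.)

### 3.3 Sampling

A *sample of $k$ rows* consists of $k$ independent uniform draws from $I$. The draws are treated as distinct indices even when some of them coincide. Samples of columns are defined in the same way.

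**Proposition (3.3.1).** Suppose that $V$ has bias at most $\beta$, where $\beta\ge1/k$. Let $I'$ be a sample of $k$ rows. With probability at least $0.9$, the restriction of $V-\eta\chi$ to $I'\times J$ has bias at most

$$32\beta+\frac{256\Lambda^3}{\eta k}.$$

**Proof.** For $C\subset I$, let $\nu(C)$ be the number of draws that fall in $C$. Then $\mathrm E\,e^{\nu(C)}\le e^{2k\mu(C)}$. Hence, for a fixed list $\ell$, the inequality

$$\nu(C(\ell))\le2k\,\mu(C(\ell))+2\Lambda|\ell|\tag{5}$$

fails with probability at most $e^{-2\Lambda|\ell|}$. It holds for the empty list, for which $C(\ell)=\emptyset$. There are at most $e^{\Lambda t}$ lists of length $t$, and $\sum_{t\ge1}e^{-\Lambda t}\le0.1$. So (5) holds for all lists simultaneously with probability at least $0.9$. Assume that it does.

Fix $S\subset I'$ and $T\subset J$, and define $G$ and $X$ from $T$. Let $\tau$ run over those of the numbers $8\beta,16\beta,32\beta,\dots$ that do not exceed 1. There are at most $2\Lambda$ of them. Since $G-\eta X\le1$, we have pointwise

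$$G-\eta X\le8\beta+\sum_\tau\tau\,\mathbf 1[G-\eta X\ge\tau].$$

For each $\tau$ take a list satisfying (4), and apply (5) to it. This gives

$$\frac1k\sum_{i\in S}\big(G(i)-\eta X(i)\big)\le8\beta\,\frac{|S|}k+2\sum_\tau\tau\,\mu\{G>\tau/4\}+\frac{256\Lambda^3}{\eta k}\,\mu(T),\tag{6}$$

where $\mu\{G>\tau/4\}$ is measured in the original set $I$.

To estimate the middle sum, observe that

$$\sum_\tau\tau\,\mathbf 1[G>\tau/4]\le8G\,\mathbf 1[G>2\beta]\le16\max(G-\beta,0).$$

The bias inequality for $V$, applied to $\{G>\beta\}\times T$, says that the average of $\max(G-\beta,0)$ over $I$ is at most $\beta\mu(T)$. The middle term of (6) is therefore at most $32\beta\mu(T)$. The left side of (6) is the quantity to be bounded in Definition (2.1), so the proposition follows. (Q.E.D.)

We return to the matrices of Section 3.1.

**Proposition (3.3.2).** For large $k$ put

$$Q=\big\lfloor(k/\log^3k)^{2/(p+2)}\big\rfloor.$$

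There are samples $I$ of $k$ rows from $I_0$ and $J$ of $k$ columns from $J_0$ such that the restriction of $M$ to $I\times J$ satisfies

$$\operatorname{wd}(M)=\Omega(Q^{p/2})=\Omega\big((k/\log^3k)^\alpha\big).$$

**Proof.** Put

$$\eta=\frac{2^{-r}r!}{12\,(2r+1)^{r+1}},\qquad W=V-3\eta\chi,\qquad\gamma=2L^r.$$

Then $|W|\le2\chi$, and $M\le\gamma$ wherever $\chi\ne0$. In both applications of Proposition (3.3.1) below we have $\Lambda=O(\log k)$, and hence $\Lambda^3/k=O(Q^{-1-p/2})$. Also $Q^{-1-p/2}\ge1/k$.

By Propositions (3.1.1) and (3.3.1), we can fix a sample $I$ for which $V-\eta\chi$ has bias $O(Q^{-1-p/2})$ on $I\times J_0$. The matrix $V_1=(V-\eta\chi)/2$ satisfies $|V_1|\le\chi$. Apply Proposition (3.3.1) to its transpose, and note that $V_1-\eta\chi=W/2$. For a sample $J$ of $k$ columns, we find that with probability at least $0.9$

$$W\text{ has bias }O(Q^{-1-p/2})\text{ on }I\times J.\tag{7}$$

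Next put $Y(j)=k^{-1}\sum_{i\in I}W_{ij}M_{ij}$. By (1) and (2), its average over $J_0$ is

$$\frac1N\sum_{t=0}^{L-1}(\psi(t)-3\eta)(t^r+Q^r)\ge\frac{2^{-r}r!\,Q^{r+1}-6\eta L^{r+1}}N=c_1Q^{r-1},$$

where $c_1=2^{-r-1}r!/(p+2r+2)$.

We also have $|Y(j)|\le2\gamma\,k^{-1}\sum_{i\in I}\chi_{ij}\le2\gamma$. By (1), the average of $Y^2$ over $J_0$ is at most $4\gamma^2L/N=O(Q^{2r-1})$. Chebyshev's inequality shows that

$$\langle WM\rangle\ge\tfrac12c_1Q^{r-1}\quad\text{on }I\times J\tag{8}$$

except with probability $O(Q/k)$, which tends to zero.

Choose $J$ so that (7) and (8) both hold. Proposition (2.3) then yields

$$\tfrac12c_1Q^{r-1}\le O(Q^{-1-p/2})\cdot 2L^r\cdot\operatorname{wd}(M),$$

and this is the assertion. (Q.E.D.)

## 4. Processing the Pieces

It remains to carry out Step 2 of the framework. The gap between a one-dimensional convex function and its supporting lines has small width, however many pieces the function has. In this section $I$ and $J$ each have $k$ elements.

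**Proposition (4.1).** Let $f$ be a proper polyhedral convex function on $R$. Suppose that $v_i\in\partial f(x_i)$ for $i\in I$, and that $f(x'_j)<+\infty$ for $j\in J$. Then the matrix

$$H_{ij}=f(x'_j)-f(x_i)-v_i(x'_j-x_i)$$

satisfies $\operatorname{wd}(H)\le6\lceil\log_22k\rceil$.

**Proof.** Since $f$ is polyhedral, we can choose $v'_j\in\partial f(x'_j)$. The $2k$ points $(x_i,v_i)$ and $(x'_j,v'_j)$ lie on the characteristic curve of $f$, that is, on the graph of $\partial f$. This curve is totally ordered by the coordinatewise order. List the points in that order, breaking ties arbitrarily.

For points $P=(x,v)$ and $P'=(x',v')$ on the curve put

$$\Delta(P,P')=f(x')-f(x)-v(x'-x)\ge0.$$

If $P^\circ=(x^\circ,v^\circ)$ is a third such point, expansion gives the three-point identity

$$\Delta(P,P')=\Delta(P,P^\circ)+\Delta(P^\circ,P')+(v^\circ-v)(x'-x^\circ).$$

When $P^\circ$ lies between $P$ and $P'$, in either order, the last product equals $|v^\circ-v|\,|x'-x^\circ|$.

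Cut the list into halves, and let $P^\circ$ be the last point of the first half. Consider the block of $H$ formed by the rows in one half and the columns in the other. By the identity, this block is a sum of three terms supported in the block. There are two such blocks.

Repeat the construction inside each half. After at most $\lceil\log_22k\rceil$ levels, every entry of $H$ has been accounted for exactly once. At a given level, each row and each column belongs to at most one block. The terms of that level therefore have total width at most $3(1+1)=6$. (Q.E.D.)

**Proposition (4.2).** Let $q_i\in R^d$ and $y_j\in[-1,1]^d$ satisfy $q_i\cdot y_j\le0$ for all $i\in I$, $j\in J$. Put $g(y)=\max_i q_i\cdot y$. Suppose that a monotropic model with $n$ variables satisfies $|\varphi-g|\le\epsilon$ on $[-1,1]^d$, where $\epsilon>0$. Then the matrix with entries $3\epsilon-q_i\cdot y_j$ has width at most

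$$6(n+d)\lceil\log_22k\rceil+4.$$

**Proof.** Since $\varphi(y_j)\le\epsilon$, we can choose $x^j$ with

$$Ax^j=b+By_j,\qquad F(x^j)\le2\epsilon.$$

Let $\tilde f_l$ be the piecewise linear interpolant of $f_l$ at the points $x^j_l$, $j\in J$, with value $+\infty$ outside their convex hull. It is polyhedral and convex, it agrees with $f_l$ at these points, and $\tilde f_l\ge f_l$.

Write $w=(x,y)$. Let $\tilde F(w)$ be $\sum_l\tilde f_l(x_l)$ if $y\in[-1,1]^d$, and $+\infty$ otherwise. This is a sum of $n+d$ polyhedral convex functions, each of one coordinate. For $w^j=(x^j,y_j)$ we have $\tilde F(w^j)=F(x^j)$.

For each $i$ consider the problem

$$\text{minimize}\quad\tilde F(w)-q_i\cdot y\qquad\text{subject to}\quad Ax-By=b.$$

It is feasible and polyhedral, and its objective has a compact domain. Let $\bar w^i$ be an optimal solution and $m_i$ the optimal value. At every feasible point of that domain,

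$$\tilde F(w)\ge F(x)\ge\varphi(y)\ge q_i\cdot y-\epsilon.$$

Hence $m_i\ge-\epsilon$.

By the optimality conditions for polyhedral programs ([11], Theorem 23.8), there is $\sigma^i\in\partial\tilde F(\bar w^i)$ such that $\sigma^i-(0,q_i)$ is orthogonal to every solution of $Ax-By=0$. In particular it is orthogonal to $w^j-\bar w^i$. Therefore

$$F(x^j)-q_i\cdot y_j-m_i=\tilde F(w^j)-\tilde F(\bar w^i)-\sigma^i\cdot(w^j-\bar w^i).$$

Because $\tilde F$ is separable, the right side is a sum of $n+d$ matrices $H^l_{ij}$ of the kind treated in Proposition (4.1). Thus

$$3\epsilon-q_i\cdot y_j=\sum_{l=1}^{n+d}H^l_{ij}+\big(2\epsilon-F(x^j)\big)+(\epsilon+m_i).$$

The last two summands are nonnegative, and each depends on only one of the indices. Each is therefore a term of width at most 2. (Q.E.D.)

## 5. The Lower Bounds

### 5.1 Monotropic Models

**Proof of Theorem (1.1).** Take $Q$, $I$ and $J$ from Proposition (3.3.2). For $i=(\xi,s)\in I$, let $q_i\in[0,1]^d$ list the values of all monomials of degree at most $r$ at the point

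$$(\xi/Q,\ s/Q^2)\in[0,1]^{p+1}.$$

For $j=(a,h)\in J$, the quantity $z_{ij}/Q^2$ is an affine function of this point, with coefficients $-a/Q$ and $1$ and constant term $-h/Q^2$. The absolute values of these numbers have sum at most $\rho=2p+2r+2$. Consequently, the polynomial $-(z_{ij}/(\rho Q^2))^r$ has a coefficient vector $y_j\in[-1,1]^d$, and

$$-q_i\cdot y_j=\frac{z_{ij}^{\,r}}{(\rho Q^2)^r}\ge0.\tag{9}$$

Put $\epsilon=\frac13(\rho Q)^{-r}$. Then

$$3\epsilon-q_i\cdot y_j=\frac{M_{ij}}{(\rho Q^2)^r}.$$

Since $Q\le k^{2/(p+2)}$, we have $\epsilon\ge c\,k^{-2r/(p+2)}$ whenever $c\le\rho^{-r}/3$. For a model as in the theorem, Propositions (3.3.2) and (4.2) therefore give

$$6(n+d)\lceil\log_22k\rceil+4\ge\operatorname{wd}(M)=\Omega\big((k/\log^3k)^\alpha\big).$$

The theorem follows for a sufficiently small $c$. (Q.E.D.)

### 5.2 Matrices and Polytopes

**Proof of Theorem (1.2).** Let $H$ be the $k\times k$ matrix $(z_{ij}^{\,r})$ on $I\times J$. Its entries are nonnegative integers of size $O(Q^{2r})$. By (9), its rank is at most $d$. The matrix $M-H$ is constant, so $\operatorname{wd}(H)\ge\operatorname{wd}(M)-2$. The nonnegative rank of $H$ is at least $\operatorname{wd}(H)/2$, and (a) follows from Proposition (3.3.2).

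Let $P$ be the convex hull of the points $q_i$. The constant monomial equals 1 at each of them, so $P$ has dimension at most $d-1$. By (9), each function $q\mapsto-q\cdot y_j$ is nonnegative on $P$.

Suppose that $P$ is an affine image of a polyhedron described by $t$ inequalities and any number of equations. By Farkas' lemma, each of these functions, pulled back to the polyhedron, is a nonnegative constant plus a nonnegative combination of the $t$ slacks. Evaluating at one preimage of each $q_i$ and using (9), we see that $H$ has nonnegative rank at most $t+1$. This proves (b).

Multiplying all coordinates by $Q^{2r}$ makes the vertices integral and does not change the extension complexity. (Q.E.D.)

**Corollary (5.2.1).** Let $D(k)$ be any function that tends to infinity. There are polytopes with at most $k$ vertices, dimension at most $D(k)$, and extension complexity $k^{1-o(1)}$. There are also nonnegative $k\times k$ matrices of rank at most $D(k)$ and nonnegative rank $k^{1-o(1)}$.

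**Proof.** For each even $r$, apply Theorem (1.2) with $p=2r$. For all $k$ beyond some $k_r$, we have $d\le D(k)$ and the lower bounds exceed $k^{1-1/r}$. Given a large $k$, use the largest even $r\le k$ with $k_r\le k$. This $r$ tends to infinity with $k$. (Q.E.D.)

### 5.3 Conclusions

A separable convex model, even with arbitrarily many pieces, may need almost one variable for each piece of the function it represents. This already happens for functions of a fixed number of arguments. The same obstruction shows that no bound $O(k^{\kappa})$ with a single exponent $\kappa<1$ holds for extension complexity in all fixed dimensions.

These results concern the size of formulations and give no lower bound on running time. They do not cover integer variables or general semidefinite constraints. For polytopes, they exceed the square-root bound only from dimension 14 on, and they reach the exponent $1-\varepsilon$ in dimension $2^{O(1/\varepsilon)}$. We have not determined the least dimension in which the square-root bound fails, nor whether a dimension polynomial in $1/\varepsilon$ suffices.
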